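# A Simpler Exact Algorithm for the Maximum Constraint Satisfaction Problem over the Point Algebra

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Max-PA, we are given $n$ variables and constraints of the forms $(x<y)$, $(x\le y)$, $(x\ne y)$ and $(x=y)$, and we look for integer values that satisfy the largest number of constraints. Iwata and Yoshida proved that it can be solved in $O^*(3^{\frac{\min(\omega,\log 5)}{\log 6}n})$ time and $O^*(3^{\frac{2}{\log 6}n})$ space, where $\omega$ is the matrix multiplication exponent. The two terms of the minimum come from two algorithms, the second of which uses approximate multiplication of partial matrices.

We derive the whole theorem from one algorithm that calls only ordinary matrix multiplication. The new step is a count: on four variables, 63 of the 81 pairs of disjoint sets fit in an $11\times 11$ matrix. The algorithm takes $O^*((2.325\cdot 1.462^{\omega-2})^n)$ time and $O^*(2.138^n)$ space. Together with the classical bound $\omega<2.376$, this gives the theorem with smaller bases for both time and space.

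**1998 ACM Subject Classification** G.2.2 Graph Theory

**Keywords and phrases** Point Algebra, Exact Algorithms, Split-and-List, Matrix Multiplication

## 1 Introduction

A basic task in temporal reasoning is to place events on a time line when we only know how some pairs of them compare. The point algebra of Vilain and Kautz [11] allows the comparisons $(x<y)$, $(x\le y)$, $(x\ne y)$ and $(x=y)$. When the comparisons contradict each other, we may ask for a placement that respects as many of them as possible. This problem is called Max-PA. Maximum Acyclic Subgraph and Correlation Clustering are special cases.

Dynamic programming solves Max-PA in $O^*(3^n)$ time, with one transition for each pair of disjoint sets of variables. The main theorem of Iwata and Yoshida [6] lowers the time to $O^*(3^{\frac{\min(\omega,\log 5)}{\log 6}n})$.

Their proof has two stages. The first turns a round of the dynamic programming into one matrix product, which gives the term $\omega$. One factor of this product is sparse, and the second stage builds a multiplication algorithm for its pattern of zeros. That algorithm applies the approximate five-multiplication identity of Bini et al. [3] recursively, tracks error polynomials, and removes them by interpolation, following Schönhage [9]. This gives the term $\log 5$.

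We show that the second stage can be dropped if the first stage is applied to denser matrices. Group the variables into blocks of four. On one block, the 81 pairs of disjoint sets are spread over a $16\times16$ matrix, but 63 of them lie in the $11\times 11$ submatrix of sets of size at most two. We classify the transitions by the blocks on which they fall in this submatrix, and we use one ordinary matrix product per class. The binomial theorem then gives the running time $O^*((2.325\cdot 1.462^{\omega-2})^n)$, and both terms of the minimum follow from this one formula.

### 1.1 Related Works

The split-and-list technique is due to Williams [12]. Applying it to the dynamic programming for Max-PA, with rows indexed by pairs of sets, is the idea of Iwata and Yoshida [6]. Our Lemma 3 is their construction in a shorter form and for arbitrary lists, and we prove it in full. The encoding of max-plus products as integer products is standard; see Alon, Galil and Margalit [1].

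Extracting dense products from a sparse one is also a known theme. It appears in the work of Yuster and Zwick [13] and, closer to our setting, in the multi-subset transform of Koivisto and Röyskö [7]. Stoian [10] reduces min-sum subset convolution, which also ranges over disjoint pairs, to min-plus matrix products. Our contribution is the decomposition in Section 3.3.

Apart from standard facts on matrix multiplication, we rely on one cited result, the bound $\omega<2.376$ of Coppersmith and Winograd [5]. The second stage of [6] needs no numerical bound on $\omega$, so this citation is the price of removing it. The bound does not do that work by itself: in the first stage of [6], it gives only about $2.745^n$, while the target is about $2.683^n$.

The second stage can also be avoided by citing the recent theorem $\omega\le 9/4$ of OpenAI [8] (see also [2]), since $9/4<\log 5$. That deduction is shorter than ours on the page, but it leaves the entire $\log 5$ bound to the new theorem. Our proof replaces that theorem with the older bound and an elementary count, and its running time is smaller whatever the value of $\omega$. If we do substitute $9/4$, our base is below $2.557$, while that of [6] is about $2.602$.

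### 1.2 Organization

Section 2 fixes the notation and states the facts on matrix multiplication. Section 3 gives the algorithm and its analysis. We do not treat the approximation algorithms of [6].

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\log$ has base 2. The notation $O^*(\cdot)$ suppresses factors polynomial in the input size.

**Max-PA**
**Input:** A set $V$ of $n$ variables and $m$ constraints, each of the form $(x<y)$, $(x\le y)$, $(x\ne y)$ or $(x=y)$.
**Output:** An assignment $f:V\to[n]$ under which the most constraints hold.

Only the relative order of the values matters. Hence we may add up to three unconstrained variables and assume that $n=4k$. For $S\subseteq V$, we write $\overline S=V\setminus S$. A *pair on* a set $U$ is an ordered pair of disjoint subsets of $U$.

Let $\omega\ge 2$ be the exponent of matrix multiplication over the rationals. For every fixed $\tau>\omega$, two $N\times N$ matrices of $b$-bit integers can be multiplied in $N^\tau\,\mathrm{poly}(b,\log N)$ time and $N^2\,\mathrm{poly}(b,\log N)$ space. This is the usual depth-first recursion on a fixed bilinear algorithm; see [4, Chapter 15] for background. Coppersmith and Winograd [5] proved that $\omega<2.376$.

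## 3 Exact Algorithm

Our goal is the following theorem.

▶ **Theorem 1** (Iwata and Yoshida [6])**.** *There is an algorithm for Max-PA with running time $O^*(3^{\frac{\min(\omega,\log 5)}{\log 6}n})$ and space $O^*(3^{\frac{2}{\log 6}n})$.*

We obtain it from the following bound.

▶ **Theorem 2.** *There is a deterministic algorithm for Max-PA with running time $O^*((2.325\cdot 1.462^{\omega-2})^n)$ and space $O^*(2.138^n)$.*

We first write the dynamic programming as a maximization over pairs. Next, we show how one matrix product handles many pairs at once. Finally, we partition all pairs into such groups. Throughout, $\tau>\omega$ is a constant that we choose at the end.

### 3.1 Dynamic Programming over Pairs

For distinct $u,v\in V$, let $w(u,v)$ be the number of constraints between $u$ and $v$ that hold when $f(u)<f(v)$, minus the number that hold when $f(u)=f(v)$. For a pair $(A,B)$, let $w(A,B)=\sum_{u\in A,\,v\in B}w(u,v)$.

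We identify an assignment $f$ with the chain $\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_n=V$, where $S_i=\{v\mid f(v)\le i\}$. If a constant assignment satisfies $c$ constraints, then the number satisfied by $f$ is

$$c+\sum_{f(u)<f(v)}w(u,v)\;=\;c+\sum_{i=1}^n w(S_i\setminus S_{i-1},\,\overline{S_i}).$$

Let $\mathrm{dp}_i(S)$ be the maximum total of the first $i$ terms of the last sum, over all chains $\emptyset=S_0\subseteq\dots\subseteq S_i=S$. Then $\mathrm{dp}_1(S)=w(S,\overline S)$. For $A\subseteq S$, we have $w(S\setminus A,\overline S)=w(S,\overline S)-w(A,\overline S)$. Therefore

$$\mathrm{dp}_{i+1}(S)=w(S,\overline S)+G(\overline S),\qquad\text{where}\quad G(B)=\max_{A:\,A\cap B=\emptyset}\{\mathrm{dp}_i(A)-w(A,B)\}.\tag{1}$$

Each constraint contributes $0$ or $\pm1$ to any value $\mathrm{dp}_i(S)$ or $w(A,B)$, so these values are integers in $[-m,m]$. The optimum is $c+\mathrm{dp}_n(V)$. Given the $n$ tables, we recover an optimal chain in $O^*(2^n)$ time by following (1) backwards.

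It remains to compute $G$ from $\mathrm{dp}_i$. We start with $G(B)=-\infty$ for all $B$. To *process* a pair $(A,B)$ means to raise $G(B)$ to $\mathrm{dp}_i(A)-w(A,B)$ if the latter is larger. Our task is to process all $3^n$ pairs on $V$.

### 3.2 Split-and-List

▶ **Lemma 3.** *Let $U\subseteq V$. Let $\mathcal R$ be a list of $R$ pairs on $V\setminus U$, and let $\mathcal N$ be a list of $N$ subsets of $U$, where $1\le N\le R$. Then all the pairs*

$$(A\cup P,\;B\cup Q)\qquad\text{with }(A,B)\in\mathcal R,\quad P,Q\in\mathcal N,\quad P\cap Q=\emptyset\tag{2}$$

*can be processed in $O^*(RN^{\tau-1})$ time and $O^*(RN)$ additional space.*

**Proof.** The value of a pair in (2) splits as

$$\mathrm{dp}_i(A\cup P)-w(A\cup P,B\cup Q)=\underbrace{\mathrm{dp}_i(A\cup P)-w(A\cup P,B)}_{X_{(A,B),P}}+\underbrace{\bigl(-w(P,Q)\bigr)}_{Y_{P,Q}}-w(A,Q).$$

Set $Y_{P,Q}=-\infty$ when $P\cap Q\neq\emptyset$. This defines an $R\times N$ matrix $X$ and an $N\times N$ matrix $Y$. Let

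$$Z_{(A,B),Q}=\max_{P\in\mathcal N}\{X_{(A,B),P}+Y_{P,Q}\}.$$

Once $Z$ is known, we go through its $RN$ entries and raise $G(B\cup Q)$ to $Z_{(A,B),Q}-w(A,Q)$ whenever the latter is larger. This processes exactly the pairs (2).

To compute $Z$, replace each finite entry $x$ of $X$ and $Y$ by the integer $(N+1)^{x+2m}$, and replace $-\infty$ by $0$. Multiply the resulting matrices using $\lceil R/N\rceil\le 2R/N$ square products. Each entry of the product is a sum of at most $N$ powers of $N+1$. It is zero if the corresponding entry $z$ of $Z$ is $-\infty$. Otherwise, its leading digit in base $N+1$ is in position $z+4m$. All integers have polynomially many bits, so the bounds follow. ◀

### 3.3 Choosing Dense Matrices

Partition $V$ into $k$ *blocks* of four variables. A pair on a block is *light* if both of its sets have at most two elements, and *heavy* otherwise. There are $4\cdot2+1=9$ pairs whose first set has at least three elements, and 9 others whose second set does. Thus a block has 18 heavy pairs and $81-18=63$ light pairs. The light pairs are formed from only $1+4+6=11$ sets.

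The *pattern* of a pair on $V$ is the set of blocks on which its restriction is light.

**Proof of Theorem 2.** We apply Lemma 3 once for each of the $2^k$ patterns. Fix a pattern with $g$ light blocks and $h=k-g$ heavy blocks. Exactly $M=63^g18^h$ pairs have this pattern.

Let $U$ be the union of $\ell$ of the light blocks, where $\ell$ is chosen below. Let $\mathcal N$ list the subsets of $U$ with at most two elements in each block. Let $\mathcal R$ list the distinct restrictions to $V\setminus U$ of the pairs with this pattern. Then (2) is exactly the set of pairs with this pattern, and

$$N=11^\ell,\qquad R=M/63^\ell.$$

Both lists can be generated block by block, in polynomial time per member.

Since $11\cdot 63=693$, the condition $N\le R$ says that $693^\ell\le M$. It holds for $\ell=0$, and we take the largest $\ell\le g$ for which it holds. With $\theta=\log 11/\log 693$, we then have $N=(693^\ell)^\theta\le M^\theta$. If $\ell=g$, then $RN=11^g18^h$. Otherwise $693^{\ell+1}>M$, which means that $R<693N$. In both cases,

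$$RN\le 11^g18^h+693\,(63^g18^h)^{2\theta}.\tag{3}$$

Here $\theta=0.36659\ldots$, so $63^{2\theta}<20.86$ and $18^{2\theta}<8.33$. Summing (3) with the binomial theorem gives

$$\sum_{\text{patterns}}RN\;\le\;(11+18)^k+693\,(20.86+8.33)^k\;=\;O(29.19^k).$$

A pattern costs $O^*(RN\cdot N^{\tau-2})$ time, and we always have $N\le 63^{\theta k}\le 20.86^{k/2}$. As $k=n/4$, all rounds of (1) together take time

$$O^*\Bigl(\bigl(29.19^{1/4}\cdot(20.86^{1/8})^{\tau-2}\bigr)^n\Bigr).$$

The inequalities $29.19^{1/4}<2.325$ and $20.86^{1/8}<1.462$ are strict. Hence a constant $\tau>\omega$ close enough to $\omega$ gives the claimed time.

The tables occupy $O^*(2^n)$ space. We handle the patterns one at a time, and by (3) each needs $O^*(20.86^k)$ space. Since $20.86^{1/4}<2.138$, the space bound follows. ◀

**Proof of Theorem 1.** We have $3^{1/\log 6}>1.529$ and $3^{2/\log 6}>2.339$. Thus Theorem 2 meets the space bound. For the time bound, $\omega\ge2$ gives

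$$2.325\cdot1.462^{\omega-2}<3^{\frac{2}{\log 6}}\cdot 3^{\frac{\omega-2}{\log 6}}=3^{\frac{\omega}{\log 6}},$$

and $\omega<2.376$ gives

$$2.325\cdot1.462^{\omega-2}<2.325\cdot 1.462^{0.376}<2.682<3^{\frac{\log 5}{\log 6}}=2.6826\ldots$$

So the base in Theorem 2 is smaller than $3^{\min(\omega,\log 5)/\log 6}$. ◀
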